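# Optimal Depth for Spatial Adaptation in Deep Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian process priors cannot learn functions of spatially varying smoothness at the minimax rate. Deep Gaussian processes aim to remove this limitation by composing several processes. We determine, up to a constant factor, how many they need. For a Besov ball at distance $\delta$ from the critical embedding into $L^2$, depth $\Theta(\log(1/\delta))$ is necessary and sufficient for the posterior to contract at the minimax rate up to logarithms. The lower bound holds at every fixed width. Images of bounded total variation have $\delta=0$: there, every depth $L$ misses the minimax rate by a power of the sample size, with exponent $2^{-\Theta(L)}$. The upper bound stitches local affine factorizations of the target into a global composition. The lower bound shows that any prior that learns the class must solve the search problem behind this stitching.

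## 1 Introduction

Many signals are smooth on most of their domain and rough on a small part of it. A good estimator should find that part and spend its resolution there. The classical models for such signals are total variation balls and Besov balls with integrability $p<2$. Methods built on $\ell_1$ penalties are optimal on these classes. Gaussian process (GP) priors, whose penalties are quadratic, are polynomially slower (Donoho and Johnstone, 1998; Agapiou and Wang, 2024).

Can a composition of GPs close this gap? An idea of Scarvelis and Solomon (2024) suggests that it can. They argue that quadratic penalties on the Jacobians of $g$ and $h$ act on $g\circ h$ like a Jacobian nuclear norm, which for scalar functions is total variation. Their construction partitions the domain, factors the target through an affine map on each cell, and stitches the factors together with a mollifier.

The difficulty for a prior is the stitching. A stationary process pays for a steep transition however little data falls in it. The inner map must also determine which cell contains its input, and the cells of an adaptive partition come in many sizes.

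We show that stitching can be paid for with depth, and we find the price. Our construction locates the cell by a binary search over scales, at a constant number of layers per step. We then prove that no other use of the layers does essentially better: a deep GP that puts enough mass near a function yields a small data structure for that function, with one memory read per layer. **The depth needed for spatial adaptation is logarithmic in the inverse distance to the critical embedding, and no fixed depth suffices for images of bounded variation.**

## 2 Related work

**Spatial adaptation.** Donoho and Johnstone (1998) separate linear from nonlinear estimators on Besov balls. Agapiou and Wang (2024) show that, in white noise, all Gaussian priors are limited to the linear rate. Laplace and heavy-tailed series priors avoid this limit (Agapiou and Wang, 2024; Agapiou et al., 2025), as do ReLU networks that grow with the sample size (Suzuki, 2019).

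**Deep Gaussian processes.** Damianou and Lawrence (2013) introduce these models, and Dunlop et al. (2018) study how the prior changes with depth. Existing contraction results concern Hölder-type and compositional classes (Finocchio and Schmidt-Hieber, 2023; Bachoc and Lagnoux, 2021; Castillo and Randrianarisoa, 2024). Giordano et al. (2022) show that a single GP is suboptimal for compositional functions. Closest to our question, Osborne and Teckentrup (2023) prove Sobolev rates for non-stationary and deep GPs. They leave open whether these models converge faster than stationary ones under further structure in the target. We answer this for inhomogeneous Besov structure and identify the depth that optimality requires. We know of no earlier lower bound of this kind that applies at every depth.

**Predecessor search.** We use binary search over prefix lengths (van Emde Boas, 1977; Willard, 1983), perfect hashing (Fredman et al., 1984), and digit extraction of the kind familiar from neural networks (Bartlett et al., 1998). Our hard instances and the strategy of removing one read at a time come from Pătraşcu and Thorup (2006, 2007). We give a short proof of the average-case version that regression requires. The passage from priors to data structures adapts presampling from cryptography (Unruh, 2007; Coretti et al., 2018).

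## 3 Method

We first define the model and state the main theorem. We then state the two results behind its lower bound.

### 3.1 Preliminaries

We observe $n$ independent pairs with $Y_i=f_0(X_i)+\xi_i$. Here $X_i$ is uniform on $\Omega=[0,1)^d$ and $\xi_i$ is independent standard normal noise. Fix $B>0$ and $1\le p<2$, and let

$$\mathcal B^s_p=\{f:\ \|f\|_\infty\le1,\ \ \omega_{d+1}(f,t)_p\le Bt^s\text{ for all }t>0\},$$

where $\omega_{d+1}$ is the $L^p$ modulus of smoothness of order $d+1$. We assume throughout that

$$\delta:=\frac sd-\frac1p+\frac12\in\Big[0,\frac12\Big],$$

so $0<s\le d$. The class is a ball of bounded functions in the Besov space $B^s_{p,\infty}$, which embeds compactly into $L^2$ exactly when $\delta>0$. Up to logarithms, its minimax $L^2$ rate is $\epsilon_n=n^{-s/(2s+d)}$. We write $N=n\epsilon_n^2$.

A deep GP of depth $L$ is the law $\Pi$ of $f(x)=z_L$, where

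$$z_0=x,\qquad z_\ell=\operatorname{clip}\big(W_\ell(A_\ell z_{\ell-1})\big).$$

Here $W_\ell:\mathbb R^{D_{\ell-1}}\to\mathbb R^{D_\ell}$, with $D_0=d$ and $D_L=1$. All coordinates of all layers are independent centered GPs with covariance $e^{-|u-v|^2/2}$. The map clip truncates each coordinate to $[-1,1]$. The inverse length scales $A_\ell$ are independent of the processes.

- The **standard prior** of width $D$ has all hidden widths equal to $D$. Its $A_\ell$ are independent scalars with $A_\ell^{D_{\ell-1}}\sim\operatorname{Exp}(1)$. Each layer is thus the adaptive GP of van der Vaart and van Zanten (2009).
- An **admissible prior** has arbitrary hidden widths. Its $A_\ell$ are random square matrices with any joint law satisfying $\mathbb P(\|A_\ell\|>t)\le Ce^{-t^c}$ for some $c,C>0$. Clipping of hidden layers is optional.

Standard priors are admissible, and neither kind depends on $n$. Unless stated otherwise, constants may depend on all fixed parameters, but not on $n$ or $f_0$. We write $\operatorname{polylog}$ for $(\log n)^{O(1)}$ and take $n$ large.

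### 3.2 Our key result

**Theorem 3.1.**

*(a) There is $D_*=D_*(d)$ such that each $D\ge D_*$ has a constant $C_*=C_*(d,D)$ with the following property. For every $L\ge C_*$, the standard prior of width $D$ and depth $L$ satisfies*

$$\sup_{f_0\in\mathcal B^s_p}\mathbb E_{f_0}\,\Pi\Big(\|f-f_0\|_2>\epsilon_n\,n^{(2^{-L/C_*}-\delta^2/4)_+}\operatorname{polylog}\ \Big|\ \text{data}\Big)\to0 .$$

*(b) Let $\gamma_L=(2-p)^2/(100L2^L)$ and suppose that $\delta\le\gamma_L$. For every admissible prior of depth $L$, there are $f_{0,n}\in\mathcal B^s_p$ such that*

$$\mathbb E_{f_{0,n}}\,\Pi\big(\|f-f_{0,n}\|_2\le\epsilon_n\,n^{\gamma_L}\ \big|\ \text{data}\big)\to0 .$$

Fix $d$, $p$ and $D\ge D_*$. Let $L^*(\delta)$ be the least depth at which the standard posterior contracts uniformly at rate $\epsilon_n\operatorname{polylog}$. As $\delta\downarrow0$, the theorem gives

$$(1-o(1))\log_2(1/\delta)\ \le\ L^*(\delta)\ \le\ O(\log(1/\delta)).$$

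Both parts concern the ordinary posterior, and the prior in (a) does not know $s$, $p$ or $B$. The proof is in Appendix A.2.

**Proof sketch.** Part (a) has three steps that resemble those of Scarvelis and Solomon's construction, though it does not invoke their theorem.

1. We approximate $f_0$ by polynomials on an adaptive family of cubes. On each cube $Q$, we factor the polynomial through the affine map that magnifies $Q$ to constant size.
2. We stitch these affine maps into one map $h$ that gives each cube its own slot in latent space. The outer factor $g$ is then equally smooth everywhere, so a stationary GP represents it cheaply.
3. We replace $h$ by a composition of mollified lookup tables, splitting each large derivative evenly across several layers. Locating the cube requires a search over $O(\delta^{-2})$ scales, and hence $O(\log(1/\delta))$ layers.

For (b), we take $f_0$ to be a sum of signed bumps on cubes of many sizes. A function close to $f_0$ reveals the sign of the cube that contains a given point. The next section shows that $L$ layers cannot do this with enough prior probability.

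### 3.3 Bounding the cost of stitching

A *memory* of word length $w$ has a $w$-bit header and cells with $w$-bit addresses. Each cell is either blank or filled with $w$ bits. An *$L$-read scheme* receives $x\in\Omega$ and the header, reads $L$ cells adaptively, and outputs $F(x)\in[-1,1]$. It may perform any measurable computation. It may also use random coins that are independent of the target, and the memory may depend on those coins.

**Theorem 3.2.** *For every admissible prior of depth $L$ and every large $n$, there is an $L$-read scheme of word length $\operatorname{polylog}$ with the following property. Let $\nu$ be a probability measure on $\Omega$, let $\sigma:\Omega\to\{\pm1\}$ be measurable, and let $1\le T\le3n$. Suppose that*

$$\Pi\big(\nu\{x:\sigma(x)f(x)<1/n\}\le\eta\big)\ge e^{-T}.$$

*Then some random memory with at most $T\operatorname{polylog}$ filled cells gives $F(x)=\sigma(x)$ at an independent $x\sim\nu$ with probability at least $1-\eta-o(1)$. The $o(1)$ term is uniform in $\nu,\sigma,T,\eta$.*

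For a family of disjoint cubes with signs $\sigma_Q$, let $\sigma(x)$ be the sign of the cube containing $x$. Let $\nu$ be the law of a uniform point in a uniformly chosen cube.

**Theorem 3.3.** *Let $m,q>1$ be powers of $2^d$ with $m\ge q^{2^L}$. There is a random family of $m$ disjoint signed dyadic cubes, of at most $2^L$ sizes and of volumes at least $q^{-L2^L}/m$, with the following property. Let $S\ge m$. For every $L$-read scheme of word length $w$, and every assignment to families of memories with at most $S$ filled cells,*

$$\mathbb E\int|F-\sigma|\,d\nu\ \ge\ 4^{-L}-C_L\Big(\frac{w^2S}{mq}\Big)^{1/4}.$$

We prove these results in Appendices A.3 and A.4.

## 4 Validation

We compare our bounds with two cases whose optimal rates are known. Let $\mathcal V_d=\{f:\|f\|_\infty\le1,\ \mathrm{TV}(f)\le1\}$. This class lies in $\mathcal B^1_1$ with $B=2^d$.

On the interval, $\delta=1/2$. The minimax rate is $n^{-1/3}$, while linear estimators attain only $n^{-1/4}$ (Donoho and Johnstone, 1998). By Theorem 3.1(a), one fixed architecture attains $n^{-1/3}\operatorname{polylog}$. Here a composition of Gaussian layers does match a total variation penalty.

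On the square, $\delta=0$ and the minimax rate is $n^{-1/4}$ up to logarithms. Total variation denoising attains this rate on a grid (Hütter and Rigollet, 2016). The hard functions of Appendix A.2.2 lie in $\mathcal V_2$, so both parts of the theorem apply. For $L\ge C_*$, the worst-case contraction rate of the standard prior lies between

$$n^{-1/4+1/(100L2^L)}\qquad\text{and}\qquad n^{-1/4+2^{-L/C_*}}\operatorname{polylog}.$$

The number of reads in Theorem 3.3 is also exact. With $L+1$ reads and $O(m)$ cells, a scheme can follow the $L$ stages that generate the family and then read the sign.

## 5 Applications

**A depth hierarchy.** Given $L$, choose $s$ so that $\delta=\gamma_L$. Every admissible prior of depth $L$ is polynomially suboptimal on $\mathcal B^s_p$, whatever its fixed width. The standard prior of width $D_*$ and depth $O(L)$ is optimal up to logarithms. Thus a classical smoothness class, with no compositional assumption, separates the two depths.

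**Kolmogorov–Arnold networks.** These networks compose sums of splines and gain accuracy by refining the spline grids (Liu et al., 2024). Consider a fixed architecture with $L$ continuous splines of fixed degree. Each has a prescribed uniform grid of $G$ intervals and is constant outside it. Assume that grid endpoints, inverse mesh sizes and coefficients are at most $G^{O(1)}$ in absolute value.

Every spline is then $G^{O(1)}$-Lipschitz. Storing its rounded polynomial pieces lets us evaluate the network to accuracy $G^{-2}$ with $L$ reads, $O(G)$ cells and word length $O(\log G)$. Take the functions (3) below with $\beta=1/(L2^L)$ and $m^{1+\beta/2}\asymp G$. By (4) and Theorem 3.3, the worst-case $L^2$ approximation error on $\mathcal V_2$ is at least $cG^{-1/(2+\beta)}$. Adaptive Haar approximation with $G$ terms achieves $O(G^{-1/2})$ (Cohen et al., 1999), so grid refinement alone cannot match it.

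## 6 Conclusion

Composition lets Gaussian layers act like a sparsity penalty, provided that there are enough layers to stitch the local factorizations together. The number required is $\Theta(\log(1/\delta))$.

Several questions remain. The constants multiplying $\log(1/\delta)$ in our two bounds differ, and we have not optimized logarithmic factors. The lower bound concerns contraction of the posterior, and does not bound the risk of its mean. It also assumes that the outputs of a layer share one kernel. If they have separate length scales, each scalar process counts as one read. Matérn layers and hyperpriors with polynomial tails, such as the horseshoe, are not covered.

## A Proofs

### A.1 Properties of Gaussian layers

Let $W$ be a scalar process on $\mathbb R^D$ with our covariance, and let $\mathbb H$ be its reproducing kernel Hilbert space. For $a\ge1$, small $\eta>0$ and $g\in\mathbb H$,

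$$-\log\mathbb P\Big(\sup_{[-a,a]^D}|W-g|\le\eta\Big)\le\tfrac12\|g\|_{\mathbb H}^2+Ca^D\log^{D+1}(a/\eta).\tag{1}$$

This combines Lemma 4.6 of van der Vaart and van Zanten (2009) with the Cameron–Martin shift inequality. If $\hat g$ is supported in the unit ball, where the spectral density of $W$ is bounded below, then $\|g\|_{\mathbb H}\le C\|g\|_{L^2}$.

**Lemma A.1.** *Each $W_\ell$ is a sum of independent random functions $W_{\ell,k}$, called blocks, indexed by lattice points $k$. There is a condition on individual blocks, called regularity, that holds for all blocks with probability at least $1-Ce^{-n^2/2}$. Fix $C_0$, and suppose that all blocks are regular and all $\|A_\ell\|\le n^{C_0}$. Then, for a constant $\kappa$:*

1. *Perturbing each $A_\ell$ and each evaluation of a layer by at most $n^{-\kappa}$ changes $f(x)$ by at most $1/(4n)$. All layer inputs, perturbed or not, lie in a fixed box of side $n^{O(1)}$.*
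2. *At each $z$ in this box, $\sum_{|k-z|>\log n}|W_{\ell,k}(z)|\le n^{-\kappa}/2$.*
3. *On each unit cube in the box centered at a lattice point, $W_\ell$ is within $n^{-\kappa}$ of a polynomial described by $\operatorname{polylog}$ bits.*

*Proof.* Each coordinate of a layer is white noise $\Xi$ convolved with $ce^{-|z|^2}$. Split the integral into unit cubes and expand the cross term of the exponent. The contribution of the cube centered at $k$ is

$$c\,e^{-(z-k)\cdot(z-k)}\sum_\alpha\frac{(2(z-k))^\alpha}{\alpha!}\,\zeta_{k,\alpha},\qquad \zeta_{k,\alpha}=\int_{[-1/2,1/2)^D}y^\alpha e^{-|y|^2}\,\Xi(k+dy).$$

Call a block regular if $|\zeta_{k,\alpha}|\le n+|k|$ for every multi-index $\alpha$ and every coordinate. Since $\zeta_{k,\alpha}$ has variance at most $4^{-|\alpha|}$, a union bound gives the stated probability.

For complex $z$ with $|\operatorname{Im}z|_\infty\le1$, a regular block is bounded by $C(n+|k|)e^{-|\operatorname{Re}z-k|^2/2}$. Hence $W_\ell$ is analytic and bounded by $C(n+|z|)$ on this strip. Induction over layers bounds their inputs by $n^{O(1)}$. Cauchy's estimates bound their Lipschitz constants by $n^{O(1)}$, which proves (1) of the lemma. The Gaussian decay of the blocks proves (2).

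The Taylor coefficients at a lattice point of the box are also at most $n^{O(1)}$, so the series converges geometrically on the surrounding unit cube. Truncating at degree $O(\log n)$ and rounding each coefficient to $O(\log n)$ bits proves (3). ∎

### A.2 Proof of Theorem 3.1

#### A.2.1 The upper bound

Fix an integer $r\ge1$ and let $K=2^r-1$. We show that $C_1r$ or more layers give the rate $\sqrt{S/n}\operatorname{polylog}$, where

$$S=N\,n^{(1/K-\delta^2/2)_+}\log^2n$$

and $C_1$ depends only on $d$ and $D$. Part (a) follows with $r=\lfloor L/C_1\rfloor$ and $C_*=2C_1$. Since $\|f-f_0\|_2\le2$, we may assume that the power of $n$ in $S$ is below one.

**Local approximations.** Dyadic cubes of level $j$ have volume $v_j=2^{-jd}$. Let $P_j$ be the $L^2$ projection onto piecewise polynomials of degree at most $d$ on these cubes, and put $P_{-1}=0$. These projections are uniformly bounded on $L^p$ and $L^\infty$. Whitney's inequality (see DeVore and Popov, 1988) gives

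$$\|f_0-P_jf_0\|_p\le C\omega_{d+1}(f_0,2^{-j})_p\le C2^{-js}.$$

For $Q$ of level $j$, set $\Delta_Q=\mathbf 1_Q(P_j-P_{j-1})f_0$. Equivalence of norms on polynomials gives $\sum_Q\|\Delta_Q\|_2^p\le Cv_j^{p\delta}$ at each level. Since $n^{p/2}=N^{1+p\delta}$,

$$\sum_{Q\text{ of level }j}\min\{1,n\|\Delta_Q\|_2^2\}\le\min\{v_j^{-1},\,CN(Nv_j)^{p\delta}\}\le CN.\tag{2}$$

Let $J$ be the first level with $v_J\le1/n$. *Keep* a cube if its level is at most $J$ and $n\|\Delta_Q\|_2^2>1$. Let $\tilde f$ be the sum of $\Delta_Q$ over kept cubes. By (2), the discarded terms of each level have squared norm at most $C\epsilon_n^2$. Boundedness and $\delta\ge0$ give $\|f_0-P_Jf_0\|_2^2\le Cn^{-sp/d}\le C\epsilon_n^2$. Therefore

$$\|f_0-\tilde f\|_2\le C\epsilon_n\log n.$$

**Stitching the approximations.** Let $j_0$ be the first level with $v_{j_0}\le1/N$, and call its cubes *roots*. The *height* $t$ of a root is the largest $u\ge1$ for which it contains a kept cube of level $j_0+u$. If there is none, set $t=0$. Its *stride* is $b=\lfloor t/K\rfloor+1$, and its *allowed levels* are $j_0+ib$ for $0\le i\le K$. These levels are at most $J+K$.

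We build a family $\mathcal T$ as follows. Include all roots. For each kept cube strictly below a root, include its subcubes at the first allowed level at least as fine as its own. Finally, include all their ancestors at allowed levels.

By (2), at most $CN2^{-d\delta t}$ roots have height $t\ge1$. The number of kept cubes of level $j_0+u$ inside those roots is thus at most

$$CN\min\{2^{-d\delta u},\,2^{d(u-\delta t)}\}\le CN2^{-d\delta^2t/2}.$$

To see the inequality, distinguish $u\ge\delta t/2$ from $u<\delta t/2$. Each such cube adds at most $(K+1)2^{dt/K}$ members to $\mathcal T$. Summing over $t,u\le J$ and using $2^{dJ}\le2^dn$ gives $|\mathcal T|=O(S)$.

Let $Q(x)$ be the smallest member of $\mathcal T$ containing $x$. A kept cube contains $x$ exactly when it contains $Q(x)$. Hence $\tilde f(x)$ is a polynomial determined by $Q(x)$ and bounded by $C\log n$ on that cube.

Choose an integer $M$ with $M^D$ of the order of a sufficiently large constant times $S$. Note that $M\ge n^{1/(3D)}$. Below, we assign distinct slots $k(Q)\in\{0,\dots,M-1\}^D$ to the cubes of $\mathcal T$. Writing $x_Q$ for the lower corner of $Q$, define

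$$h(x)=k(Q)+\Big(\frac{x-x_Q}{4\operatorname{side}(Q)},\,0\Big),\qquad Q=Q(x).$$

Then $\tilde f=g\circ h$, where on each $k(Q)+[-\frac14,\frac14]^D$ the function $g$ is a polynomial in the offset with coefficients $O(\log n)$.

**Mollified tables.** Let $\phi$ be the convolution of $\mathbf 1_{[-1/2,1/2]}$ with the standard mollifier supported on $[-\frac14,\frac14]$. Its integer translates form a nonnegative partition of unity. It equals $1$ on $[-\frac14,\frac14]$ and vanishes outside $[-\frac34,\frac34]$. It is of Gevrey class 2, so its product with any fixed polynomial has Fourier transform $O(e^{-c\sqrt{|\omega|}})$. We also write $\phi$ for its tensor powers.

A *table* is a map

$$\Gamma(u)=\sum_{|k|_\infty\le M}\phi(u-k)\,\pi_k(u-k),$$

where the $\pi_k$ are polynomial maps of bounded degree with coefficients $O(M)$. We take $g$ to be of this form, with coefficients $O(\log n)$.

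Call $x$ *good* if each coordinate is at distance at least $n^{-3}$ from $2^{-J-K}\mathbb Z$. The other inputs have measure at most $1/n$.

**Lemma A.2.** *If $D\ge D_*(d)$, then for a suitable choice of slots, $h$ agrees on good inputs with a composition of at most $C_1r-1$ tables. On these inputs, all intermediate values lie in $[-M,M]^D$.*

*Proof.* We simulate a machine with an address $k\in\{0,\dots,M-1\}^D$ and registers $y\in\mathbb R^D$ satisfying $|y|_\infty\le M^e/4$. Its state is encoded as $k+y/M^e$. The integer $e$ is fixed at the end. Each of the following operations takes $O(e)$ tables.

*Arithmetic and reading.* Consider $(k,y)\mapsto(k'(k),\pi_k(y))$, with $\pi_k$ quadratic and coefficients at most $M^e$. As a function of $v=y/M^e$, the new offset $v'$ has coefficients at most $M^{2e}$. One table outputs $k'+v'/M^{2e}$. Then $2e$ tables of the form $k+v\mapsto k+Mv$ restore the scale.

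*Loading.* Suppose that $k_i=0$ and $|y_i|\le M$. Multiply coordinate $i$ by $M$ a total of $e$ times, fixing the other coordinates. Before each multiplication this coordinate lies in $[-1,1]$, so each step is a table. Coordinate $i$ now equals $y_i$. If $y_i\in\{0,\dots,M-1\}$, it has become an address digit.

*Soft lookup.* After loading a real number $t\in[-M,M]$ into coordinate 1, one table writes $\sum_{|j|\le M}\phi(t-j)\pi_j(t-j)$ to register 1. We use three such functions:

- $\chi_1$ has $\pi_j(v)=(-1)^jv$;
- $\chi_2$ has $\pi_0(v)=v$ and $\pi_j=\operatorname{sign}j$ for $j\ne0$;
- $\chi_3$ has $\pi_j=j$.

The function $\chi_2$ preserves signs and satisfies $\min\{|t|,1\}\le|\chi_2(t)|\le1$. Iterating $t\mapsto\chi_2(Mt)$ a constant number of times therefore computes $\operatorname{sign}t$ exactly when $n^{-C}\le|t|\le1$. After rescaling, this compares integers of polynomial size.

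For non-integer $t\in[0,M]$, the number $\chi_1(t)$ has sign $(-1)^{\lfloor t\rfloor}$ and modulus in $[\operatorname{dist}(t,\mathbb Z),1]$. If that distance is at least $n^{-C}$, we obtain the parity $\iota$ of $\lfloor t\rfloor$, and then

$$\lfloor t\rfloor=\iota+2\chi_3\big((t-\tfrac12-\iota)/2\big).$$

Long division in base $M$ extends this to $t\le n^C$. It involves a constant number of digits and shrinks the distance to $\mathbb Z$ by at most a polynomial factor. Integer remainders follow from $\lfloor a/b\rfloor=\lfloor(a+\frac12)/b\rfloor$, provided that $1/b$ is stored with $b$.

To read a cell with integer address below $M^D$, extract its digits one at a time and load them into coordinates $D,\dots,1$. Spare registers hold any displaced values. Coordinate 1 stays available for soft lookups until the last digit. The read then resets the address to zero.

We now describe the program. Encode the level-$j$ cube containing $x$ by packing $(j,\lfloor2^jx\rfloor)$ into an integer below $n^2$. Fredman et al. (1984) store any $O(S)$ such keys in $O(S)$ cells. Their scheme decides membership, and finds a distinct slot for each stored key, with $O(1)$ reads, comparisons and arithmetic operations, including remainders. Store $\mathcal T$ in this way. Also store the stride of every root and the powers $2^j$ for $j\le J+K$.

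On a good input, compute the root and read its stride $b$. The indices $i\in\{0,\dots,K\}$ for which the level-$(j_0+ib)$ cube containing $x$ lies in $\mathcal T$ form an initial segment. Binary search finds $Q(x)$ with $r$ membership tests. Let $j$ be its level. Compute $2^jx-\lfloor2^jx\rfloor$, load the slot, multiply this vector by $M^e/4$ in the first $d$ registers, and clear the others. The encoded state is $h(x)$.

The number of registers depends only on $d$. Before the last step, all numbers are at most $Mn^{C(d)}$ for large $n$. Since $M\ge n^{1/(3D)}$, both $e$ and the number of tables per membership test depend only on $d$ and $D$. ∎

**Prior mass.** Pad with identity tables, so that $\tilde f=g\circ\Gamma_{L-1}\circ\dots\circ\Gamma_1$ on good inputs. Put $\lambda=\log^3n$ and $a_\ell=A_\ell/\lambda$. With probability at least $e^{-S\operatorname{polylog}}$, we have $a_1\in[1,2]$ and $a_\ell\in[M,2M]$ for all $\ell\ge2$. Fix such values. The first table only writes $x$ to the registers, so we may adjust it to accept $a_1x$.

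Let $G$ be either $g$ or a coordinate of $\Gamma_\ell/a_{\ell+1}$. Its polynomial pieces have coefficients $O(\log n)$. Hence

$$\|G\|_{L^2}^2\le CS\log^2n,\qquad|\hat G(\omega)|\le CS(\log n)e^{-c\sqrt{|\omega|}}.$$

Removing the frequencies $|\omega|>\lambda$ changes $G$ uniformly by less than any fixed power of $1/n$. After dilation by $\lambda$, the remainder has spectrum in the unit ball, so its squared $\mathbb H$-norm is at most $S\operatorname{polylog}$. Apply (1) to each independent coordinate. For any fixed $\kappa'$, with probability at least $e^{-S\operatorname{polylog}}$, every coordinate of $u\mapsto W_\ell(\lambda u)$ is within $n^{-\kappa'}$ of its target on $\{|u|_\infty\le M+1\}$.

The tables are $n^{O(1)}$-Lipschitz. Clipping is 1-Lipschitz and fixes the exact hidden values. For large $\kappa'$, induction over layers gives $|f-\operatorname{clip}\tilde f|\le1/n$ on good inputs. Clipping does not increase the distance to $f_0$, and $|f-f_0|\le2$ on the remaining inputs. Thus, for some $T=S\operatorname{polylog}$,

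$$\Pi(\|f-f_0\|_2^2\le T/n)\ge e^{-T}\qquad\text{for all }f_0\in\mathcal B^s_p.$$

**Contraction.** We use Theorem 8.9 of Ghosal and van der Vaart (2017), specialized to regression functions with values in $[-1,1]$. Suppose that the last display holds with $T\to\infty$. Suppose also that, for a large constant $C'$, a set of prior probability $1-e^{-C'T}$ is covered by $e^{T'}$ balls of $L^2$ radius $1/n$, where $T'\ge T$. Then the posterior contracts at rate $\sqrt{T'/n}$, uniformly in $f_0$.

Take the set on which all blocks are regular and all $A_\ell^{D_{\ell-1}}\le2C'T$. It has the required probability, and the inputs of each layer meet $O(T)$ unit cubes. By Lemma A.1, rounded length scales and one polynomial per cube determine $f$ uniformly to within $1/n$. We may therefore take $T'=T\operatorname{polylog}$. ∎

#### A.2.2 The lower bound

**The hard functions.** Set $\beta=(2/p-1)/(L2^L)$ and $\eta=4^{-L}/8$. Choose a power $m$ of $2^d$ with

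$$m^{2/p+4\delta+\beta/2}\asymp n.$$

Let $q$ be the largest power of $2^d$ not exceeding $m^\beta$. Then $m\ge q^{2^L}$, and the cubes of Theorem 3.3 have volume at least $m^{-2/p}$.

Fix a smooth bump $0\le\psi\le1$ that is supported inside the unit cube and equals $1$ on a set of measure at least $1-\eta$. Let $\psi_Q$ be its rescaled copy on $Q$. For each signed family, define

$$f_0=\tau\sum_Q\sigma_Q|Q|^{-1/2}\psi_Q,\qquad\tau=c_0m^{-1/p-2\delta}.\tag{3}$$

The bumps of level $j$ contribute at most

$$C\min\{1,(2^jt)^{d+1}\}\,m^{1/p}\tau v_j^{1/p-1/2}\le Ct^sm^{1/p}\tau v_j^{-\delta}\le Cc_0t^s$$

to $\omega_{d+1}(f_0,t)_p$. There are at most $2^L$ levels, and $\|f_0\|_\infty\le c_0$. Hence $f_0\in\mathcal B^s_p$ for a small constant $c_0$. When $d=2$ and $s=p=1$, we also have $\mathrm{TV}(f_0)\le Cm\tau\le1$.

Put $T=nm\tau^2\asymp m^{1+\beta/2}$, so that $n\|f_0\|_2^2\le T\le n$. Since $N=n^{1/(2/p+2\delta)}\le Cm^{1+p\delta+p\beta/4}$,

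$$T/N\ge c\,m^{\beta(2-p)/4-p\delta}\ge c\,m^{10\gamma_L}.$$

Here we used $\beta(2-p)>50\gamma_L$ and $\delta\le\gamma_L$. As $m\ge n^{1/3}$, the set

$$U=\{f:\|f-f_0\|_2\le\eta\sqrt m\,\tau\}$$

eventually contains the ball of radius $\epsilon_nn^{\gamma_L}$ around $f_0$.

**Prior mass of $U$.** On a cube $Q$, the measure $\nu$ has density $1/(m|Q|)$. For $f\in U$, Markov's inequality shows that $|f-f_0|>\tau|Q|^{-1/2}/2$ on a set of $\nu$-measure at most $4\eta^2\le\eta$. Removing also the points where $\psi_Q\ne1$ gives

$$\nu\{\sigma f<\tau/2\}\le2\eta\qquad\text{for all }f\in U.\tag{4}$$

Moreover $\tau/2\ge1/n$, because $n\tau^2\to\infty$.

Suppose that $\Pi(U)\ge e^{-3T}$ for every family. Theorem 3.2 then gives one scheme with $S=T\operatorname{polylog}$ filled cells and

$$\mathbb E\int|F-\sigma|\,d\nu\le4\eta+o(1)=4^{-L}/2+o(1).$$

But $w^2S/(mq)\le m^{-\beta/2}\operatorname{polylog}\to0$, which contradicts Theorem 3.3. So for every large $n$, some family has $\Pi(U)<e^{-3T}$. Let $f_{0,n}$ be its function.

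**Posterior mass of $U$.** We conclude as in Castillo (2008). Let $\Lambda(f)$ be the log-likelihood ratio of $f$ against $f_{0,n}$, and let $V=\{\|f\|_\infty\le1/n\}$. With fixed positive probability, all inputs of the last layer lie in a fixed box. Hence (1) gives $\Pi(V)\ge e^{-\operatorname{polylog}}$.

The variable $\Lambda(0)$ has mean at least $-T/2$ and variance at most $2T$. Also,

$$\sup_{f\in V}|\Lambda(f)-\Lambda(0)|\le\frac1n\sum_i(|\xi_i|+2)=O_{\mathbb P}(1).$$

Thus $\int e^\Lambda d\Pi\ge e^{-2T}$ with probability tending to one. On the other hand, $\mathbb E\int_Ue^\Lambda d\Pi=\Pi(U)<e^{-3T}$. The expected posterior mass of $U$ is therefore at most $e^{-T}+o(1)$. ∎

### A.3 Proof of Theorem 3.2

Choose $C_0$ so that all $\|A_\ell\|\le n^{C_0}$ except with probability $Ce^{-n^2}$. Condition the joint law $\Pi$ of the matrices and blocks on this bound, on regularity of all blocks, and on the event in the theorem. Call the result $\mu$. The conditioning event has probability at least $e^{-T}/2$, so $\mathrm{KL}(\mu\|\Pi)\le T+1$.

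**Keeping few blocks.** A *local evaluation* at $x$ computes each layer from the blocks within distance $\log n$ of its current input. It inspects $\operatorname{polylog}$ blocks. By Lemma A.1, it has error at most $1/(4n)$ under $\mu$.

Draw independent points $x_1,\dots,x_P\sim\nu$, where $P=\lceil T\log n\rceil$. Let $O_0$ record the matrices. Let $O_i$ record $x_i$ and the blocks inspected by its local evaluation. By data processing and the chain rule, some $i<P$ satisfies

$$\mathbb E_\mu\,\mathrm{KL}\big(\mu(O_{i+1}\mid O_{\le i})\,\big\|\,\Pi(O_{i+1}\mid O_{\le i})\big)\le\frac{T+1}P\le\frac2{\log n}.$$

Form a *hybrid* network as follows. Draw from $\mu$, and retain the matrices and the blocks recorded in $O_{\le i}$. Take every other block from an independent prior draw $W'$.

Under $\Pi$, the blocks are independent, and each choice of a block to inspect depends only on the record so far. Uninspected blocks therefore keep their prior law given that record. It follows that local evaluation of the hybrid at $x_{i+1}$ has conditional law $\Pi(O_{i+1}\mid O_{\le i})$.

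By Pinsker's inequality, this evaluation times $\sigma(x_{i+1})$ is at least $3/(4n)$ with probability at least $1-\eta-o(1)$. If $W'$ is regular, so is the hybrid. Its exact value times $\sigma(x_{i+1})$ is then at least $1/(2n)$.

**The scheme.** Its coins are $W'$, and its header holds the rounded matrices. There is one cell for each layer and each unit cube in the box of Lemma A.1. Fill a cell if its cube is within distance $\log n$ of a retained block of that layer. Its content is the polynomial that approximates the hybrid layer on the cube. At most $T\operatorname{polylog}$ cells are filled, and addresses and contents have $\operatorname{polylog}$ bits.

To evaluate a layer, the scheme reads the cell containing its input. If the cell is filled, it uses the polynomial. If the cell is blank, it uses the layer of $W'$, which is within $n^{-\kappa}$ of the hybrid by the second part of Lemma A.1. The result is within $1/(4n)$ of the hybrid's value, and the scheme returns its sign. When $W'$ is not regular, an event of probability $o(1)$, we use the empty memory and an arbitrary output. ∎

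### A.4 Proof of Theorem 3.3

We may fix the scheme's coins. Write $\mathsf M$ for the memory and $c_r(x)$ for the $r$-th cell read on input $x$.

We use an inequality of Russo and Zou (2016). Suppose that $\mathbb Ee^{\lambda Z_t}\le e^{\lambda^2v/2}$ for all $\lambda$ and each $t$ in a finite set. Then any random index $I$, with entropy $H(I)$, satisfies

$$\mathbb EZ_I\le\sqrt{2vH(I)}.\tag{5}$$

Indeed, if $p_I$ is the law of $I$, then $\mathbb E[p_I(I)e^{\lambda Z_I}]\le e^{\lambda^2v/2}$. Apply Jensen's inequality and optimize over $\lambda$.

**The random family.** Write $q=2^{db}$ and set

$$b_r=2^{L-r}b,\qquad a_r=(L-r+1)2^{L-r}b,\qquad m_r=m\,q^{1-2^{L-r}}.$$

With $a_{L+1}=0$, these satisfy

$$a_r=b_r+2a_{r+1},\qquad m_r=2^{db_r}m_{r-1},\qquad m_r^2/m_{r-1}=mq,\qquad m_0\ge q.$$

The stage-0 cubes are the $m_0$ equal dyadic cubes that tile $\Omega$. The *windows* of a stage-$(r-1)$ cube $Q$ are its subcubes $a_r$ levels down. Independently, each such $Q$ tosses a fair coin and picks a uniform window $E_Q$.

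- On heads, $Q$ *zooms*. Its children are the subcubes $b_r$ levels below $E_Q$.
- On tails, $Q$ *stays*. Its children are the subcubes $b_r$ levels below $Q$.

The children form stage $r$. The $m$ cubes of stage $L$ receive independent uniform signs. They have at most $2^L$ sizes, and $\sum_ra_r\le L2^Lb$ gives the bound on their volumes.

**Revealing cells.** Let $\theta_r=\sqrt{m_{r-1}/S}\le1$. Let $R_r$ contain each address with probability $\theta_r$, independently of everything else. Starting from $\rho_0=1$, we define weights $\rho_r\ge0$ on the stage-$r$ cubes with two properties:

- (i) If $\rho_r(x)>0$, then $c_1(x),\dots,c_r(x)$ have been *revealed*.
- (ii) The average of $\rho_r$ on any subcube $2a_{r+1}$ levels below a stage-$r$ cube is at most $4^r$.

Given $\rho_{r-1}$, a window $E$ and a cell $c$, put

$$\pi_E(c)=\frac1{|E|}\int_E\rho_{r-1}(x)\,\mathbf 1\{c_r(x)=c\}\,dx.$$

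By (ii), $\sum_c\pi_E(c)\le4^{r-1}$. Call $c$ *heavy* for $E$ if $\pi_E(c)>\theta_r$, and *light* otherwise. Let $\pi_E^+$ and $\pi_E^-$ be the total heavy and light masses. Reveal $R_r$, and reveal the heavy cells of $E_Q$ for every $Q$ that zooms.

If $Q$ zooms, set $\rho_r=\rho_{r-1}\mathbf 1\{c_r\text{ heavy}\}$ on $E_Q$. Property (ii) is inherited, because $a_r+b_r+2a_{r+1}=2a_r$.

If $Q$ stays, consider on each of its windows $E$ the function

$$\rho_{r-1}\,\mathbf 1\{c_r\text{ light},\ c_r\in R_r\}/\theta_r,$$

and let $Z_E$ be its average. Take this function as $\rho_r$ if $Z_E\le4^r$, and take zero otherwise. This enforces (ii), because $b_r+2a_{r+1}=a_r$. Property (i) holds in both cases.

Over the draw of $R_r$, the variable $Z_E$ has mean $\pi_E^-$ and variance at most $\pi_E^-$. Consequently,

$$\mathbb E_{R_r}\big[Z_E\mathbf 1\{Z_E\le4^r\}\big]\ge\pi_E^--\frac{\pi_E^-(1+\pi_E^-)}{4^r}\ge\frac{\pi_E^-}2.\tag{6}$$

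**The revealed cells carry little information.** Let $\mathsf M_r$ be $\mathsf M$ with its header kept and with every cell not revealed by stage $r$ made blank. Its expected number of filled cells is at most

$$\sum_{i\le r}\big(\theta_iS+4^{i-1}m_{i-1}/\theta_i\big)\le C_L\sqrt{m_{r-1}S}.$$

Listing these cells shows that $H(\mathsf M_r)\le C_Lw\sqrt{m_{r-1}S}$ for $r\ge1$. Also $H(\mathsf M_0)\le w$. With $\varepsilon=(w^2S/(mq))^{1/4}$, we obtain

$$\sqrt{H(\mathsf M_r)/m_r}\le C_L\varepsilon\qquad(0\le r\le L).\tag{7}$$

The construction of the weights can be run on any memory. By (i) and induction, running it on $\mathsf M_r$ in place of $\mathsf M$ gives the same $\rho_0,\dots,\rho_r$. On $\{\rho_r>0\}$ it also gives the same next address, or the same output when $r=L$.

**The weights keep their mass.** Let $\mu_r$ be the mean, over stage-$r$ cubes, of the average of $\rho_r$. By (6), $\mathbb E\mu_r\ge\mathbb E\,m_{r-1}^{-1}\sum_QV_Q$. The sum runs over stage-$(r-1)$ cubes, and

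$$V_Q=\begin{cases}\pi^+_{E_Q}&\text{if }Q\text{ zooms},\\[2pt] \frac12\operatorname{avg}_{E\subset Q}\pi_E^-&\text{if }Q\text{ stays}.\end{cases}$$

Define $\bar V_Q=\operatorname{avg}_{E\subset Q}(\frac12\pi_E^++\frac14\pi_E^-)$. Then $m_{r-1}^{-1}\sum_Q\bar V_Q\ge\mu_{r-1}/4$.

For a fixed memory $t$, let $Z_t$ be the value of $m_{r-1}^{-1}\sum_Q(\bar V_Q-V_Q)$ when the construction is run on $t$. Condition on the earlier stages and on $R_1,\dots,R_{r-1}$. The summands are then independent, centered and bounded by $4^L$. Hoeffding's lemma gives the hypothesis of (5) with $v=16^L/m_{r-1}$. Since $Z_{\mathsf M}=Z_{\mathsf M_{r-1}}$, (5) and (7) yield

$$\mathbb E\mu_r\ge\tfrac14\mathbb E\mu_{r-1}-C_L\varepsilon.$$

Iterating from $\mu_0=1$ gives

$$\mathbb E\int\rho_L\,d\nu\ge4^{-L}-C_L\varepsilon.\tag{8}$$

**The signs cannot be recovered.** For a fixed memory, condition on the cubes and on the sets $R_r$. Then $\int\rho_LF\sigma\,d\nu$ is an average of $m$ independent signs, with coefficients bounded by $4^L$ by (ii). Its value is the same for $\mathsf M$ and $\mathsf M_L$. By (5) and (7),

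$$\mathbb E\int\rho_LF\sigma\,d\nu\le C_L\varepsilon.\tag{9}$$

Finally, $\rho_L(x)$ is at most the product of $\mathbf 1\{c_r(x)\in R_r\}/\theta_r$ over the stages at which the cube containing $x$ stays. The sets $R_r$ are independent of each other, of the family and of $\mathsf M$. So, given the family and $\mathsf M$, the weight $\rho_L(x)$ has expectation at most one. Since $|F-\sigma|=1-F\sigma$, (8) and (9) give

$$\mathbb E\int|F-\sigma|\,d\nu\ \ge\ \mathbb E\int\rho_L(1-F\sigma)\,d\nu\ \ge\ 4^{-L}-C_L\varepsilon.\qquad∎$$
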